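# The Statistical Price of Loss-Based Aggregation in FL: A Freezing Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) pools many small datasets so that their sampling errors average out. Loss-based aggregation favours the clients on which the current model does worst. FedSoftMax does so at a temperature $T$, and FedMax is its zero-temperature limit. We ask how much of the averaging survives when all clients sample from the same distribution. For a broad class of high-dimensional convex problems, including least squares and logistic regression, we prove that the excess population risk of the trained model is
$$(T_c-T)_++o(T_c),$$
with an explicit critical temperature $T_c$. Below $T_c$, the weights freeze on a vanishing fraction of the clients, and adding clients helps only logarithmically. For least squares we also describe the risk above $T_c$ and find the exact condition for matching FedAvg.

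## 1 Introduction

In FL, a server trains a model on data that remain with $N$ clients. In each round it broadcasts a model $w$, every client runs $E$ steps of mini-batch SGD on its loss $F_i$, and the server averages the results with coefficients $\alpha^i$. Table 1 collects our notation.

| Notation | Meaning |
|---|---|
| $N,\ n,\ d$ | clients, samples per client, parameters |
| $m$ | $\min(n,d)$ |
| $F_i,\ F_i^\star$ | empirical loss of client $i$, and its infimum |
| $w^\circ,\ \mathcal R$ | population optimum, excess population risk |
| $T$ | temperature |

*Table 1: Notation.*

McMahan et al. (2017) introduced FedAvg, which for clients of equal size takes $\alpha^i=1/N$. Cho et al. (2020) showed that preferring high-loss clients can accelerate training, and gave an upper bound on the resulting bias. Li et al. (2021) studied exponentially tilted objectives, whose generalization error was later bounded by Aminian et al. (2024). Agarwal and Zhang (2022) proved upper bounds for minimizing the worst excess loss. Ben Mansour et al. (2023) proposed the two rules studied here:

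- **FedSoftMax** takes $\alpha^i\propto\exp\big((F_i(w)-F_i^\star)/T\big)$.
- **FedMax** ($T=0$) puts all the weight on the clients that maximize $F_i(w)-F_i^\star$.

The closest exact results that we know are those of Henze and Klatt (2026) and Henze (2026) on the smallest ball enclosing a random sample. Its centre is the output of FedMax when every loss is a squared distance. Those results concern zero temperature, identical Hessians and fixed dimension.

### 1.1 The Challenges from Sampling Noise in FL

Ben Mansour et al. treat IID data as an error-free setting, in which the heterogeneity $\Gamma=\min_w\frac1N\sum_iF_i(w)-\frac1N\sum_iF_i^\star$ vanishes and FedMax is the preferred rule. They also observe that a small group of clients keeps the largest weights throughout training.

Finite IID samples, however, have $\Gamma>0$. Some clients have a high loss by chance, and a loss-based rule follows them. This leads to our question: **on IID data, what does loss-based aggregation cost, and how does the cost depend on the temperature?** We determine it to leading order, for clients with different Hessians and for clients that can interpolate their own data.

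Several ideas are borrowed. Freezing, and the factor $1-T/T_c$, are familiar from the random energy model of Derrida (1981). There a bounded number of states carries the weight, whereas here feedback through the model spreads it over a growing number of clients. Our proof uses leave-one-out analysis in the spirit of El Karoui et al. (2013), and the convexity argument of Hjort and Pollard (1993).

## 2 The Price of Loss-Based Aggregation: The Theoretical Side

### 2.1 Framework of Analysis & Preliminaries

Let $F_i(w)=\frac1n\sum_{j\le n}f(w,\zeta_{ij})$, where the $\zeta_{ij}$ are IID and $f(\cdot,\zeta)$ is convex with a Lipschitz gradient. Let $w^\circ$ minimize $\mathbb Ef(\cdot,\zeta)$, and put $\mathcal R(w)=\mathbb E[f(w,\zeta)-f(w^\circ,\zeta)]$. All clients take part in every round, and the coefficients are computed at the broadcast model. Define
$$\Phi_T(w)=T\log\sum_i e^{(F_i(w)-F_i^\star)/T},\qquad \Phi_0(w)=\max_i\,(F_i(w)-F_i^\star).$$

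**Lemma 1.** *Fix the data, $E$ and $T\ge0$. Suppose that the learning rates satisfy $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, and that $\operatorname{argmin}\Phi_T$ is nonempty and bounded. Then the global model approaches this set almost surely.*

We therefore study the minimizers $\hat w$ of $\Phi_T$. We consider sequences of problems in which, for a constant $C_0$,
$$m\to\infty,\qquad N\le m^{C_0},\qquad \ell:=\log\frac{N\sqrt m}{d}\to\infty. \tag{1}$$
In particular, $d$ is polynomial in $m$ and $\ell=O(\log m)$. Constants do not depend on $m$.

We write $A\prec B$ if, for all $\varepsilon,K>0$ and large $m$, we have $\mathbb P(|A|>m^\varepsilon B)\le m^{-K}$, uniformly in any client indices. Such bounds survive union bounds over clients and pairs of clients.

The minimizers are equivariant under linear changes of coordinates, so we may take the population Hessian at $w^\circ$ to be the identity. Put
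$$s(\zeta)=-\nabla f(w^\circ,\zeta),\qquad r(x,\zeta)=f(w^\circ+x,\zeta)-f(w^\circ,\zeta)+\langle s(\zeta),x\rangle\ge0 .$$

**Assumption 1** (*curvature*). We have $\mathbb Es=0$, and $|\mathcal R(w^\circ+x)-\frac12\|x\|^2|\le C\|x\|^3$ for $\|x\|\le1$.

**Assumption 2** (*moments*). For all $p\ge2$ and all $x$, we have $\|\langle s,x\rangle\|_{L^p}\le C_p\|x\|$ and $\|r(x,\cdot)\|_{L^p}\le C_p\|x\|^2$. Moreover, $D:=\mathbb E\|s\|^2\asymp d$.

**Assumption 3** (*smoothness*). Each $F_i$ is $L_i$-smooth, with $L_i\prec d/m$.

**Assumption 4** (*local noise*). Let $Y_i=n(F_i(w^\circ)-F_i^\star)$. There are numbers $\nu$ and $\sigma\asymp\sqrt m$ such that $Z_i=(Y_i-\nu)/\sigma$ has Gaussian moderate deviations. That is, with $\varphi(z)=\mathbb P(\mathcal N(0,1)>z)$ and for every fixed $K$,
$$\mathbb P(\pm Z_i>z)/\varphi(z)\to1\quad\text{uniformly for }0\le z\le K\sqrt{\log m}.$$

No client needs to have a strongly convex loss. Section 3.1 verifies the assumptions for two standard tasks.

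### 2.2 Main Theorem and Consequences

Define the *critical temperature* and the *critical group size* by
$$T_c=\frac{\sigma}{n\sqrt{2\ell}},\qquad k=\frac{D}{nT_c}\asymp d\sqrt{\ell/m}.$$
By (1), $k\to\infty$ and $k/N\to0$. The proofs of this section are in Appendix A.

**Theorem 2 (freezing law).** *Assume (1) and Assumptions 1–4, and let $T\ge0$ be any sequence of temperatures. With probability tending to one, $\operatorname{argmin}\Phi_T$ is nonempty and bounded. Uniformly over its elements,*
$$\boxed{\ \mathcal R(\hat w)=(T_c-T)_++o_{\mathbb P}(T_c).\ }$$

**Corollary 3.** *Let $T=\theta T_c$ with fixed $\theta\in(0,1)$, and let $\hat\alpha$ be the FedSoftMax coefficients at $\hat w$.*

1. *For each $\varepsilon>0$ there is a constant $K$ such that, with probability tending to one, the $\lceil Kk\rceil$ clients with the largest $Y_i$ carry weight at least $1-\varepsilon$.*
2. *Every set of $o(k)$ clients carries weight $o_{\mathbb P}(1)$.*

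**Remark.** The slope in Theorem 2 is $-1$ for every loss. The problem enters only through $\ell$ and through $\sigma/n$, the spread of the local excess losses at $w^\circ$. The excess risk of FedMax is the critical temperature itself, and it improves with $N$ only as $\ell^{-1/2}$.

**Remark.** The mechanism is as follows. Giving weight $\alpha_i$ to client $i$ lowers its loss by about $D\alpha_i/n$, while changing the losses of the other clients by nearly equal amounts. The coefficients therefore solve a scalar water-filling problem for the $Y_i$. Below $T_c$, only the upper tail of the $Y_i$ matters. That tail is exponential, which makes the problem exactly solvable.

## 3 The Price of Loss-Based Aggregation: The Practical Side

### 3.1 Learning Tasks

We use two classical facts.

- *Cramér's theorem* (Petrov, 1975, Chapter VIII). Consider a standardized sum of $m$ IID variables whose fixed, nondegenerate law has an exponential moment. Its tails are $(1+o(1))\varphi(z)$, uniformly for $0\le z=o(m^{1/6})$.
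- An $n\times d$ matrix with independent isotropic sub-Gaussian rows has squared norm at most $C(n+d)$, except with probability $2e^{-c(n+d)}$ (Vershynin, 2012, Theorem 5.39).

**Least squares, for any $n$ and $d$.** Let $f=\frac12(b-\langle a,w\rangle)^2$ with $b=\langle a,w^\circ\rangle+\epsilon$, where $\epsilon\sim\mathcal N(0,1)$ is independent of $a$. Suppose that $a$ has a density and that, after whitening, its sub-Gaussian norm is bounded.

Then $s=\epsilon a$, $r=\frac12\langle a,x\rangle^2$ and $D=d$, so Assumptions 1–3 hold. Let $A_i$ be the design matrix of client $i$, let $\epsilon_i$ be its noise vector, and let $\Pi_i$ be the projection onto the column space of $A_i$, which has dimension $m$. Then $Y_i=\frac12\|\Pi_i\epsilon_i\|^2\sim\frac12\chi^2_m$, independently of $A_i$. Assumption 4 follows with $\sigma^2=m/2$, and
$$T_c=\frac1{2n}\sqrt{\frac m\ell}.$$
Here $\mathbb E\Gamma=(Nm-d)/(2nN)$, which is positive although the data are IID.

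**Logistic regression, for $n\le d$.** Let $f=\log(1+e^{-b\langle a,w\rangle})$. Take $a$ centred Gaussian with invertible covariance, and draw $b=\pm1$ from the logistic model, with $\operatorname{Var}\langle a,w^\circ\rangle$ a fixed positive number.

The population Hessian is comparable to the covariance of $a$. The first three derivatives of the logistic loss are bounded, and the information identity gives $D=d$. Assumptions 1–3 follow. Each local dataset is almost surely linearly separable, so $F_i^\star=0$ and $Y_i=\sum_jf(w^\circ,\zeta_{ij})$. Cramér's theorem gives Assumption 4, with
$$T_c=\sqrt{\frac{\operatorname{Var}f(w^\circ,\zeta)}{2n\ell}}.$$

### 3.2 Comparative Analysis with FedAvg

Above $T_c$, Theorem 2 says only that the risk is $o(T_c)$. For least squares we can compare it with $\mathcal R_{\rm avg}=d/(2nN)$, the asymptotic risk of FedAvg. The proof is in Appendix B.

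**Theorem 4.** *In the least-squares task, under (1), the following hold.*

1. *If $\liminf T/T_c>2$, then*
$$\mathcal R(\hat w)=(1+o_{\mathbb P}(1))\,\mathcal R_{\rm avg}\exp\Big(\frac{m}{2n^2T^2}\Big).$$
2. *If $T/T_c\to\theta\in(1,\infty)$ and $(\log N)/\ell\to\omega^2<\infty$, then, in probability,*
$$\frac1\ell\log\frac{\mathcal R(\hat w)}{\mathcal R_{\rm avg}}\to\frac2{\theta^2}-\Big(\frac2\theta-x_*\Big)^2,\qquad x_*=\min\Big\{\frac2\theta,\ \frac{\theta+\theta^{-1}}2,\ \omega\Big\}.$$
3. *We have $\mathcal R(\hat w)/\mathcal R_{\rm avg}\to1$ in probability if and only if $nT/\sqrt m\to\infty$.*

### 3.3 Discussion & Final Remarks

For least squares at $T=\theta T_c$ with $\theta<1$, FedSoftMax is as accurate as FedAvg run on only $k/(2(1-\theta))$ clients. Corollary 3 shows that a small dominant group can form without any difference between the clients' distributions.

On the other hand, any fixed $T>0$ satisfies the condition in Theorem 4(3). This is consistent with the near-identical IID accuracies that Ben Mansour et al. report for FedSoftMax and FedAvg. Our results do not cover their neural network, and we report no experiments. We describe only the limit of training, not the speed of the early rounds.

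### Further directions of research

**Proposed Research Question 1.** What replaces the freezing law when $N$ is exponential in $m$, or when the $Y_i$ have heavy tails?

**Proposed Research Question 2.** How much of the loss below $T_c$ can early stopping avoid?

## Appendix A. Proof of the Main Theorem & its Corollary

**Proof (Lemma 1).** Constants in this proof may depend on the data. Let $h_r$ be the sum of the learning rates in round $r$, and let $w$ be the broadcast model. Evaluating every local gradient at $w$ changes the update by $O(h_r^2(1+\|w\|))$. The modified update has conditional mean $-h_r\sum_i\alpha^i\nabla F_i(w)$, and this sum is a subgradient of $\Phi_T$ at $w$. Hence the squared distance $\Delta_r$ to the minimizers satisfies
$$\mathbb E[\Delta_{r+1}\mid\text{past}]\le(1+Ch_r^2)\Delta_r-2h_r(\Phi_T(w)-\min\Phi_T)+Ch_r^2 .$$
By the Robbins–Siegmund theorem, $\Delta_r$ converges and the subtracted terms are summable, almost surely. Since $\sum h_r=\infty$, the objective tends to its minimum along a subsequence. The iterates are bounded, so $\Delta_r\to0$. ∎

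**Proof (Theorem 2).** Put $\tau=nT$, $\tau_c=nT_c$ and $u=\sqrt n(w-w^\circ)$. Note that $\tau_c\ge c\sqrt{m/\log m}$. In these variables,
$$q_i(u):=n(F_i(w)-F_i^\star)=Y_i-\langle X_i,u\rangle+Q_i(u),$$
where
$$X_i=\frac1{\sqrt n}\sum_js(\zeta_{ij}),\qquad Q_i(u)=\sum_jr(u/\sqrt n,\zeta_{ij})\ge0 .$$
Let $\bar Q(u)=\mathbb EQ_i(u)=n\mathcal R(w)$. Assumption 1 gives
$$|\bar Q(u)-\tfrac12\|u\|^2|\le C\|u\|^3/\sqrt n\qquad\text{for }\|u\|\le\sqrt n. \tag{2}$$
We minimize $\Phi(u)=S_\tau(q(u))$, where
$$S_\tau(y)=\max_\pi\{\langle\pi,y\rangle+\tau H(\pi)\}.$$
Here $\pi$ ranges over probability vectors and $H$ is the entropy. Thus $S_\tau(y)=\tau\log\sum_ie^{y_i/\tau}$ for $\tau>0$, and $S_0(y)=\max_iy_i$.

*Step 1: estimates for one client.* For martingale differences and $p\ge2$, Burkholder's inequality gives $\|\sum\xi_j\|_{L^p}\le C_p(\sum\|\xi_j\|_{L^p}^2)^{1/2}$. With Assumption 2 and Markov's inequality, this shows that for any $u$ independent of client $i$,
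$$\langle X_i,u\rangle\prec\|u\|,\qquad Q_i(u)-\bar Q(u)\prec\|u\|^2/\sqrt n. \tag{3}$$

Write $s_j=s(\zeta_{ij})$ and $P_j=s_1+\dots+s_j$. Then
$$\|X_i\|^2-D=\frac1n\sum_j(\|s_j\|^2-D)+\frac2n\sum_j\langle s_j,P_{j-1}\rangle .$$
Both sums are martingales. Bounding coordinate by coordinate, $\|s_j\|^2$ has $L^p$ norm $O(d)$ and $\|P_{j-1}\|$ has $L^p$ norm $O(\sqrt{nd})$. The two terms are therefore $\prec d/\sqrt n$ and $\prec\sqrt d$. Together with (3), this gives
$$\|X_i\|^2-D\prec d/\sqrt m,\qquad \langle X_i,X_j\rangle\prec\sqrt d\quad(i\ne j). \tag{4}$$

Finally, $Q_i$ is nonnegative and $L_i$-smooth, so $\|\nabla Q_i\|^2\le2L_iQ_i$. Hence $\sqrt{Q_i}$ is Lipschitz with a constant $\prec\sqrt{d/m}$. The same holds for the square root of any convex combination of the $Q_i$.

*Step 2: surrogate coefficients.* Let $\alpha$ be the unique maximizer of
$$\langle\pi,Y\rangle+\tau H(\pi)-\tfrac D2\|\pi\|^2$$
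over probability vectors. Put
$$\beta=D\alpha,\qquad V=D\|\alpha\|^2,\qquad M=\langle\alpha,Y\rangle+\tau H(\alpha),\qquad v=\sum_i\alpha_iX_i .$$
By first-order optimality, $\alpha$ attains the maximum in $S_\tau(Y-\beta)$. Therefore
$$S_\tau(Y-\beta)=M-V. \tag{5}$$

Explicitly, $\beta_i=\psi_\tau(Y_i-\lambda)$, where $\psi_\tau$ is the inverse of $t\mapsto t+\tau\log t$, with $\psi_0(y)=y_+$, and $\lambda$ is determined by $\sum\beta_i=D$. The function $\psi_\tau$ is nondecreasing and 1-Lipschitz. By (1) and Assumption 4,
$$\beta_i\le D/N+\max_jY_j-\min_jY_j\prec\sqrt m .$$
Consequently $V=\langle\alpha,\beta\rangle\prec\sqrt m$, and $\kappa_i:=\beta_i/\sqrt m\prec1$.

*Step 3: the losses at $v$.* Let $v^{(i)}$ be constructed like $v$ after deleting client $i$, so that it is independent of that client. The deletion cannot increase $\lambda$, so it cannot decrease any other coefficient. Thus
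$$v-v^{(i)}=\alpha_iX_i-\sum_{j\ne i}c_jX_j,\qquad c_j\ge0,\quad\sum_{j\ne i}c_j=\alpha_i .$$
By (4),
$$\|v-v^{(i)}\|\prec\kappa_i\sqrt{m/d}\le\kappa_i,\qquad\langle X_i,v-v^{(i)}\rangle-\beta_i\prec\kappa_i. \tag{6}$$
Applying (3) to $v^{(i)}$ now gives $\langle X_i,v\rangle-\beta_i\prec\|v\|+\kappa_i$. Averaging with weights $\alpha_i$ yields $\|v\|^2-V\prec\|v\|+1$, and hence
$$\|v\|\prec m^{1/4},\qquad\|v\|^2-V\prec m^{1/4}. \tag{7}$$

By (2), (3) and (7), we have $Q_i(v^{(i)})-\frac12\|v^{(i)}\|^2\prec\|v^{(i)}\|$. By (6) and the Lipschitz bound of Step 1, we have $\sqrt{Q_i(v)}-\sqrt{Q_i(v^{(i)})}\prec\kappa_i$. Since $\kappa_i\prec1$, these give $Q_i(v)-\frac12\|v\|^2\prec\|v\|+\kappa_i$. We have shown that
$$q_i(v)=Y_i-\beta_i+\tfrac12\|v\|^2+e_i,\qquad e_i\prec\|v\|+\kappa_i. \tag{8}$$
The map $S_\tau$ is 1-Lipschitz in the maximum norm and commutes with adding constants. So (5), (7) and (8) give
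$$\Phi(v)-M+\tfrac12\|v\|^2\prec m^{1/4}. \tag{9}$$

*Step 4: a uniform lower bound.* We claim that, with probability tending to one,
$$\sum_i\alpha_iQ_i(u)\ge\tfrac12\|u\|^2-m^{0.48}\qquad\text{whenever }\|u\|\le m^{0.3}. \tag{10}$$
Independent nonnegative variables satisfy (Maurer, 2003)
$$\mathbb P\Big(\sum r_j<\mathbb E\sum r_j-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb Er_j^2}\Big).$$
Call client $i$ *bad at $u$* if $Q_i(u)<\bar Q(u)-m^{-1/8}\|u\|^2$. For fixed $u$, clients are bad independently, each with probability at most $e^{-cm^{3/4}}$.

Take a $1/d$-net of the ball, with $e^{O(d\log m)}$ points, and put $J=\lceil dm^{-2/3}\rceil$. The probability that some net point has $J$ bad clients is at most
$$e^{O(d\log m)}N^Je^{-cJm^{3/4}}\to0 .$$
Any $J$ clients have total weight at most $J\max_i\alpha_i\prec m^{-1/6}$. Discard the bad clients, which is allowed because $Q_i\ge0$, and apply (2). At every net point this gives
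$$\sum_i\alpha_iQ_i(u)\ge\tfrac12\|u\|^2-Cm^{-1/8}\|u\|^2\ge\tfrac12\|u\|^2-Cm^{0.475}.$$
Passing to the nearest net point changes both $\|u\|$ and $(\sum\alpha_iQ_i(u))^{1/2}$ by $\prec1$. This proves (10).

*Step 5: locating the minimizers.* Taking $\pi=\alpha$ in the definition of $S_\tau$ gives
$$\Phi(u)\ge\Psi(u):=M-\langle v,u\rangle+\sum_i\alpha_iQ_i(u).$$
By (9) and (10), with probability tending to one,
$$\Psi(u)\ge\Phi(v)+\tfrac12\|u-v\|^2-2m^{0.48}\qquad\text{for }\|u\|\le m^{0.3}. \tag{11}$$
Thus $\Phi>\Phi(v)$ on the sphere $\|u-v\|=3m^{0.24}$. By convexity, minimizers $\hat v$ exist and all of them lie inside this sphere. Using (2) and (7), we obtain
$$n\mathcal R(\hat w)=\bar Q(\hat v)=\tfrac12V+O_{\mathbb P}(m^{0.495})=\tfrac12V+o_{\mathbb P}(\tau_c). \tag{12}$$

*Step 6: the scalar problem below $T_c$.* Let $\tau=\theta\tau_c$ with fixed $\theta\in[0,1)$. Define $z_0$ by $N\varphi(z_0)=k$. Since $N/k\asymp e^\ell/\sqrt\ell$, we have $z_0\sim\sqrt{2\ell}$.

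Truncate the $Z_i$ from above at $K\sqrt{\log m}$, with $K$ so large that, with probability tending to one, none is affected. Put
$$y_i=\sqrt{2\ell}\,(Z_i-z_0),\qquad G(y)=\frac Nk\,\mathbb P(y_i>y).$$
Assumption 4 gives $G(y)\to e^{-y}$ for each $y$. Moreover, $\varphi$ is log-concave and $-\varphi'(z_0)/\varphi(z_0)\sim z_0$. Hence $G(y)\le2e^{-\gamma_my}$ for all real $y$, with $\gamma_m\to1$.

For some random $\hat c$, the numbers $t_i=\beta_i/\tau_c$ satisfy
$$t_i=\psi_\theta(y_i-\hat c),\qquad\frac1k\sum_it_i=1,\qquad\frac V{\tau_c}=\frac1k\sum_it_i^2 .$$
Let $g(t)$ be $t$, $t^2$ or $(t-\delta)_+$, and fix $c\in\mathbb R$. Since $\theta<1$, dominated convergence gives
$$\frac Nk\,\mathbb E\,g(\psi_\theta(y_i-c))=\int_0^\infty g'(t)\,G(c+t+\theta\log t)\,dt\ \to\ e^{-c}\int_0^\infty g'(t)\,t^{-\theta}e^{-t}\,dt .$$
The same domination applies to $g^2$, so $\frac1k\sum_ig(\psi_\theta(y_i-c))$ has variance $O(1/k)$. It therefore converges in probability to the same limit.

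These sums are monotone in $c$. Taking $g(t)=t$ shows that $e^{\hat c}\to\int_0^\infty t^{-\theta}e^{-t}dt$. It follows that, in probability,
$$\frac1k\sum_ig(t_i)\to\frac{\int_0^\infty g'(t)\,t^{-\theta}e^{-t}\,dt}{\int_0^\infty t^{-\theta}e^{-t}\,dt}. \tag{13}$$
Taking $g(t)=t^2$ and integrating by parts gives $V/\tau_c\to2(1-\theta)$.

*Step 7: all temperatures.* We show that $V$ is nonincreasing in $\tau$. Let $0<\tau<\tau'$, and mark the quantities at $\tau'$ with primes. The equations for $\beta_i$ and $\beta_i'$ show that
$$\beta_i'\ge\beta_i\iff(\tau'-\tau)\log\beta_i\le\lambda-\lambda'.$$
So, as $Y_i$ increases, $\beta_i'-\beta_i$ can change sign only from positive to negative, while $\beta_i'+\beta_i$ increases. Since $\sum(\beta_i'-\beta_i)=0$, we get $\sum(\beta_i'^2-\beta_i^2)\le0$. Continuity of the unique maximizer extends this to $\tau=0$.

Apply Step 6 on a fine finite grid of $[0,1)$. Monotonicity and $V\ge0$ then give
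$$V=2(\tau_c-\tau)_++o_{\mathbb P}(\tau_c)$$
for every sequence $\tau$. Substituting in (12) proves the theorem. ∎

**Proof (Corollary 3).** For $\tau>0$ we have the identity $\Phi(\hat v)-\Psi(\hat v)=\tau\,\mathrm{KL}(\alpha\|\hat\alpha)$. By (11), the left side is at most $2m^{0.48}=o(\tau)$. Pinsker's inequality gives $\|\alpha-\hat\alpha\|_1\to0$ in probability, so it suffices to treat $\alpha$.

At most $k/\delta$ clients have $t_i>\delta$, and they are those with the largest $Y_i$. Their weight is at least $\frac1k\sum(t_i-\delta)_+$. By (13), its limit tends to $1$ as $\delta\to0$. This proves the first claim.

For the second, any set $B$ of clients has weight at most $\sqrt{|B|}\,\|\alpha\|$, and $\|\alpha\|^2=V/D=O_{\mathbb P}(1/k)$. ∎

## Appendix B. Proof of Theorem 4

We keep the notation of Appendix A. Now $X_i=A_i^\top\Pi_i\epsilon_i/\sqrt n$ and $Q_i(u)=\|A_iu\|^2/(2n)$.

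*Step 1: a relative version of (12).* We show that, for $\tau\ge\tau_c/2$,
$$\mathcal R(\hat w)/\mathcal R_{\rm avg}=(1+o_{\mathbb P}(1))\,N\|\alpha\|^2. \tag{14}$$

Given $A_i$ and $Y_i$, the vector $\Pi_i\epsilon_i$ is uniform on a sphere in the column space of $A_i$. Given $Y$, the $X_i$ are therefore independent and symmetric, with covariance $(2Y_i/m)I$. On the event $\max_iY_i\le m$, whose probability tends to one, the sum $\sum_{i\ne j}\alpha_i\alpha_j\langle X_i,X_j\rangle$ has conditional second moment $O(V^2/d)$. With (4), this gives $\|v\|^2=(1+o_{\mathbb P}(1))V$.

Next, $\alpha$ is independent of the design matrices. Let $\bar\Sigma=\sum_i\alpha_iA_i^\top A_i/n$. For a fixed $\delta\in(0,1)$, Bernstein's inequality and a $1/4$-net of the unit sphere give
$$\mathbb P(\|\bar\Sigma-I\|>\delta\mid Y)\le2\cdot9^d\exp(-c\delta^2n/\max_i\alpha_i).$$
Since $\max_i\alpha_i\prec\sqrt m/d$, we get $\|\bar\Sigma-I\|\to0$ in probability.

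Finally, (7) and (8) give $\max_i|e_i|\le\tau$ with probability tending to one. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then yields
$$\Phi(v)-\Psi(v)=\tau\log\sum_i\alpha_ie^{e_i/\tau}-\sum_i\alpha_ie_i\le\frac1\tau\sum_i\alpha_ie_i^2\prec\frac{\|v\|^2+V}{\tau}.$$
This gap is $o_{\mathbb P}(V)$. The quadratic $\Psi$ has Hessian $\bar\Sigma$, and its gradient at $v$ is $(\bar\Sigma-I)v$, of norm $o_{\mathbb P}(\sqrt V)$. From
$$\Psi(\hat v)\le\Phi(\hat v)\le\Phi(v)=\Psi(v)+o_{\mathbb P}(V)$$
we conclude that $\|\hat v-v\|^2=o_{\mathbb P}(V)$, which proves (14). With uniform coefficients and no gap, the same computation gives the risk $\mathcal R_{\rm avg}$ for FedAvg.

*Step 2: the coefficients above $T_c$.* Suppose that $\liminf\tau/\tau_c>1$. Put $\xi=\sigma/\tau=\sqrt{2\ell}\,\tau_c/\tau$ and $W_i(t)=e^{tZ_i}/\mathbb Ee^{tZ_i}$. For a random normalizing factor $\rho$, the optimality conditions read
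$$\alpha_i\,e^{d\alpha_i/\tau}=\rho\,W_i(\xi)/N. \tag{15}$$

Choose $z_1=(1-\varepsilon)\sqrt{2\ell}$, with $\varepsilon>0$ fixed and so small that $z_1-\xi\to\infty$. Let $t\ge0$ be any sequence with $z_1-t\to\infty$. The explicit gamma law of $Y_i$ gives $\mathbb Ee^{tZ_i}=e^{t^2/2+o(1)}$. It also shows that, under the tilt by $W_i(t)$, the variable $Z_i$ has mean $t+o(1)$ and variance $1+o(1)$. Hence
$$\mathbb E[W_i(t);Z_i>z_1]\to0,\qquad W_i(t)\le2e^{(1-\varepsilon)^2\ell}=o(N)\ \text{ on }\{Z_i\le z_1\}.$$
By the inequalities of Chebyshev and Markov,
$$\frac1N\sum_{Z_i\le z_1}W_i(t)\to1,\qquad\frac1N\sum_{Z_i>z_1}W_i(t)\to0 \tag{16}$$
in probability.

Equation (15) gives $\alpha_i\le\rho W_i(\xi)/N$, so $\rho\ge1-o_{\mathbb P}(1)$. On $\{Z_i\le z_1\}$ we have, uniformly,
$$\frac{dW_i(\xi)}{N\tau}\le C\sqrt\ell\,e^{-\ell+(1-\varepsilon)^2\ell}\to0 .$$
The solution of (15) increases with $\rho$. If $\rho\ge1+\delta$, these clients alone would therefore have total weight at least $1+\delta-o_{\mathbb P}(1)$, which is impossible. Thus $\rho\to1$ in probability, and $\alpha_i=(1+o_{\mathbb P}(1))W_i(\xi)/N$ uniformly on $\{Z_i\le z_1\}$.

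*Step 3: first claim.* If $\liminf\tau/\tau_c>2$, we can choose $\varepsilon$ so that also $z_1-2\xi\to\infty$. Since $W_i(\xi)^2=e^{\xi^2+o(1)}W_i(2\xi)$, applying (16) with $t=2\xi$ gives
$$N\|\alpha\|^2=(1+o_{\mathbb P}(1))e^{\xi^2}.$$
As $\xi^2=m/(2n^2T^2)$, the claim follows from (14).

*Step 4: second claim.* Here $\ell\asymp\log m$. Equation (15) gives
$$e^{-1}\min\{\rho W_i(\xi),N\tau/d\}\le N\alpha_i\le\rho W_i(\xi),$$
and $\beta_i\prec\sqrt m$ gives $N\alpha_i\prec e^\ell$. So, uniformly in $i$, a client with $Z_i=x\sqrt{2\ell}$ satisfies
$$\log(N\alpha_i)=\ell\min\{2x/\theta-\theta^{-2},\,1\}+o_{\mathbb P}(\ell).$$

For fixed $0\le x<\omega$, the number of clients with $Z_i>x\sqrt{2\ell}$ is binomial with mean $Ne^{-\ell(x^2+o(1))}\to\infty$, so it is concentrated. For $x>\omega$ this number is zero with probability tending to one. Dividing the range of $x$ into finitely many short intervals gives
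$$\frac1\ell\log(N\|\alpha\|^2)\to\max_{0\le x\le\omega}\Big[2\min\{2x/\theta-\theta^{-2},\,1\}-x^2\Big]$$
in probability. The maximum is attained at $x_*$ and equals $2/\theta^2-(2/\theta-x_*)^2$. Now apply (14).

*Step 5: third claim.* Sufficiency follows from the first claim. For necessity, suppose that $\tau\le K\sqrt m$ along a subsequence. Passing to a further subsequence, there are two cases.

If $\tau<\tau_c/2$, then Theorem 2 gives $\mathcal R(\hat w)/\mathcal R_{\rm avg}\to\infty$, because $T_c/\mathcal R_{\rm avg}=e^\ell/\sqrt\ell$.

If $\tau\ge\tau_c/2$, then (14) applies. By Step 7 of Appendix A, $N\|\alpha\|^2$ is at least its value at $\tau=K\sqrt m$, which converges to $e^{1/(2K^2)}>1$ by Step 3. In neither case does the ratio tend to $1$. ∎
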